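\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill$\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The Price of Safety in Two-Time-Scale Mean-Variance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-variance control of a switching diffusion with fast time scale $\e$, when the terminal state may fall below a floor $K>0$ with probability at most $\delta_\e$. We assume time-homogeneous coefficients, nonzero risk premia, irreducible switching, and unrestricted controls. If $\delta_\e\to0$ and $\e\log(1/\delta_\e)\to c\in[0,\infty]$, then, for all initial states but one, the minimal variance converges to that of an averaged problem with a running barrier. The barrier is given by an eigenvalue of the tilted fast generator, and it can depend on transient states. It corresponds to the exponent $c/2$, and to $c$ if the state must also stay nonnegative. We then treat one recurrent class with a nonconstant interest rate, with the floor below and the target above the riskless outcome. There we find the exact leading order of the extra variance for subexponential tolerances $\delta_\e\le\e^p$, $p>1/2$. For $\delta_\e=\e^p$ it is $A\sqrt{(p-1/2)\e}$, with $A$ explicit.

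\bigskip\noindent{\bf Key Words.} Mean-variance control, two-time-scale Markov chain, chance constraint, large deviations, near-optimal control.

\bigskip\noindent{\bf Brief Title.} The Price of Safety
\end{abstract}

\section{Introduction}
This paper concerns safety constraints in mean-variance control with fast and slow regimes. Yang, Yin, Wang, and Zhang \cite{YYWZ} reduce the unconstrained problem by aggregating the fast regimes. Besides portfolio selection, their motivation is to run vehicle platoons with zero accident. Their criterion, however, does not bound the probability of an accident. We ask whether the reduction survives such a bound, and what the bound costs.

We call the event $\{x^\e(T)<K\}$ an accident. It models a platoon that ends up too short, or a fund that misses its guarantee. The obvious approach is to impose the floor $K$ on the averaged system. But the fluctuations of the interest rate cannot be hedged. They are small, yet large ones have probability of order $e^{-C/\e}$, and a strict tolerance detects them.

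Theorem \ref{main} identifies the limit problem on every exponential scale, including tolerance zero, apart from one critical initial state. The terminal floor becomes a barrier on the whole time interval. Transient states, which have no weight in the averaged coefficients, can determine this barrier. Only half of the exponent of the tolerance is paid for by reserves. The other half comes, at vanishing cost in variance, from gambling when the reserve is about to fail.

Theorem \ref{sharp} treats one recurrent class, under condition (A3) below. If $\delta_\e\le\e^p$ for some $p>1/2$ and $\e\log(1/\delta_\e)\to0$, the minimal variance exceeds that of the averaged problem with a floor by
\[
(A+o(1))\frac{\omega}{\sqrt{\log(1/\omega^2)}},\qquad \omega^2=\e\log\frac{\sqrt\e}{\delta_\e}.
\]
In this setting it follows that the obvious approach gives the wrong limit whenever the tolerance is exponentially small.

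The regime-switching mean-variance problem was solved by Zhou and Yin \cite{ZY}. For complete markets, the problem with a floor was solved by Bielecki, Jin, Pliska, and Zhou \cite{BJPZ}, and our estimates are taken around their solution. Short-horizon value-at-risk limits under switching are studied in \cite{YLSC}. Fast-switching asymptotics are developed in \cite{YZ,YZB}, with recent pricing expansions in \cite{Cot} and large deviations in \cite{HMS}. The effect of rarely reached states on long-run prices is studied in \cite{LS}. We know of no earlier limit theorem for the control problem when the tolerance vanishes with $\e$.

Several ideas used below are borrowed. Probability constraints are known to reward large rare losses \cite{BS}, and almost sure constraints are known to see the worst case of an unhedgeable factor \cite{CPT}. Our barrier has the form of an entropic value-at-risk \cite{AJ}. Monotone multipliers for running wealth constraints appear in \cite{HP}, and replication on the clock of quadratic variation is due to Bick \cite{Bick}.

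The paper is organized as follows. Section 2 formulates the problem and its limit. Section 3 collects estimates for the chain and for the shortfall. Section 4 proves the two theorems and constructs near-optimal controls. Section 5 lists some limitations.

\section{Formulation}
Let $\al^\e(\cdot)$ be a Markov chain on $\M=\{1,\dots,m\}$ with generator $Q^\e=\widetilde Q/\e+\widehat Q$, where $\widetilde Q$ and $\widehat Q$ are generators. Let $\M_1,\dots,\M_l$ be the recurrent classes of $\widetilde Q$, with stationary laws $\mu^k$, and let $\M_*$ be its set of transient states. Write $a_k(i)$ for the probability that the $\widetilde Q$-chain started at $i$ is absorbed in $\M_k$. Put
\[
\bar f(k)=\sum_{i\in\M_k}\mu^k_if(i),\qquad
\bar q_{kk'}=\sum_{i\in\M_k}\mu^k_i\sum_{j\in\M}\widehat q_{ij}a_{k'}(j),\qquad \bar Q=(\bar q_{kk'}).
\]
Let $w$ be a standard Brownian motion in $\mathbb R^d$ independent of the chain, and let $(\F_t)$ be the augmented filtration of $(\al^\e,w)$. A control is admissible if it is progressively measurable, takes values in $\mathbb R^{d_1}$, and has $E\int_0^T|u|^2dt<\infty$. The state $x=x^\e$ satisfies
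\[
dx=[r(\al^\e)x+B(\al^\e)u]\,dt+u'\sigma(\al^\e)\,dw,\qquad x(0)=x_0 .
\]
We use financial language, so that $u=0$ means keeping all wealth in the bank. We assume the following throughout.
\begin{itemize}
\item[(A1)] The coefficients do not depend on time, and $\sigma(i)\sigma'(i)>0$ and $B(i)\ne0$ for all $i$.
\item[(A2)] The generators $\widetilde Q+\widehat Q$ and $\bar Q$ are irreducible. The initial regime is a fixed state in a recurrent class $\M_{k_0}$.
\end{itemize}
Fix $z>K>0$. With $\inf\emptyset=\infty$, our problem is
\[
V^\e(\delta)=\inf\{\Var x(T):\ Ex(T)=z,\ P(x(T)<K)\le\delta\}.
\]
We write $V^\e_+(\delta)$ for the infimum under the further constraint $x(\cdot)\ge0$.

Let $\vartheta=\sigma'(\sigma\sigma')^{-1}B'$ and $\rho=|\vartheta|^2>0$. Define
\begin{gather*}
Y_t=-\int_0^tr(\al^\e)\,ds,\qquad R_t=e^{-Y_t},\qquad \Gamma_t=\int_0^t\rho(\al^\e)\,ds,\\
N_t=\Gamma_t+\int_0^t\vartheta'(\al^\e)\,dw,\qquad Z_t=e^{-N_t+\Gamma_t/2}.
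\end{gather*}
Let $\G_t$ be generated by $\F_t$ and the whole path of the chain. Given $\G_0$, the process $N-\Gamma$ is a Brownian motion run on the clock $\Gamma$. Hence all conditional moments of $Z_t^{\pm1}$ are bounded uniformly in $\e$ and $t\le T$. By It\^o's formula, $Zx/R$ is a $(\G_t)$-martingale for every admissible control. The control $u=\phi(\sigma\sigma')^{-1}B'$, with $\phi$ scalar, gives
\begin{equation}\label{phi}
dx=r(\al^\e)x\,dt+\phi\,dN .
\end{equation}

For the limit system, let $\bar\al$ be the chain generated by $\bar Q$ with $\bar\al(0)=k_0$, and let $W$ be an independent scalar Brownian motion. The limit state satisfies
\begin{equation}\label{lim}
dX=\bar r(\bar\al)X\,dt+\phi\,d\bar N,\qquad d\bar N=\bar\rho(\bar\al)\,dt+\bar\rho(\bar\al)^{1/2}dW,
\end{equation}
with $X_0=x_0$. Here $\phi$ is square integrable and progressive for the filtration $(\bar\F_t)$ of $(\bar\al,W)$. Define $\bar R,\bar\Gamma,\bar Z,\bar\G_t$ in the same way as above.

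Let $\lambda(\beta)$ be the largest real eigenvalue of $\widetilde Q-\beta\diag(r(1),\dots,r(m))$, and let $r_{\min}=\min_{i\in\M}r(i)$. For $0\le\gamma<\infty$ put
\begin{equation}\label{psi}
\psi_\gamma(\tau)=\inf_{\beta>0}\frac{\gamma+\tau\lambda(\beta)}\beta,\qquad \psi_\infty(\tau)=-r_{\min}\tau .
\end{equation}
For $\gamma\in[0,\infty]$, the barrier and the limit value are
\[
b_\gamma(t)=Ke^{\psi_\gamma(T-t)},\qquad
\bar V(\gamma)=\inf\{\Var X_T:\ EX_T=z,\ X_t\ge b_\gamma(t)\text{ for all }t\le T\}.
\]
Below, $P_i$ refers to the chain started at $i$, $\|r\|=\max_i|r(i)|$, and $C$ denotes constants independent of $\e$.

\section{Preliminary Results}
Set $\bar\al^\e(t)=k$ if $\al^\e(t)\in\M_k$, and $\bar\al^\e(t)=1$ if $\al^\e(t)\in\M_*$. The following facts are from \cite{YZ,YZB}.

\begin{lem}\label{agg}
Fix $t>0$ and $i\in\M$. As $\e\to0$, the probability $P_i(\al^\e(t)=j)$ tends to $\sum_ka_k(i)(e^{t\bar Q})_{kk'}\mu^{k'}_j$ if $j\in\M_{k'}$, and to $0$ if $j\in\M_*$. Moreover, $\int_0^t[f(\al^\e)-\bar f(\bar\al^\e)]ds\to0$ in $L^2(P_i)$ for every $f$.
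\end{lem}

The processes $Y$ and $\Gamma$ are uniformly Lipschitz, and the lemma lets us approximate them by Riemann sums in $\bar\al^\e$. Therefore
\begin{equation}\label{weak}
(\bar\al^\e(t_1),\dots,\bar\al^\e(t_n),R,\Gamma,N)\Rightarrow(\bar\al(t_1),\dots,\bar\al(t_n),\bar R,\bar\Gamma,\bar N)
\end{equation}
in $\mathbb R^n\times C([0,T];\mathbb R^3)$. For positive $t_j$ this also holds under every $P_i$, with $\bar\al(0)$ distributed as $a_\cdot(i)$.

We have $\lambda=\max_{\mathcal C}\lambda_{\mathcal C}$, where $\mathcal C$ runs over the communicating classes of $\widetilde Q$ and $\lambda_{\mathcal C}$ is the Perron root of the corresponding block. Each $\lambda_{\mathcal C}$ is smooth and convex. Transient classes have $\lambda_{\mathcal C}(0)<0$, while $\M_k$ has $\lambda_{\mathcal C}(0)=0$ and $\lambda_{\mathcal C}'(0)=-\bar r(k)$. Also $\widetilde q_{ii}-\beta r(i)\le\lambda(\beta)\le-\beta r_{\min}$ for $\beta>0$. With $r_0=\min_k\bar r(k)$, it follows that $-r_0\le\lambda(\beta)/\beta\le-r_{\min}$. Thus $b_\gamma$ is Lipschitz, $b_\gamma(T)=K$, and
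\begin{equation}\label{bprop}
\dot b_\gamma\le r_0b_\gamma,\qquad \psi_0(\tau)=-r_0\tau,\qquad b_\gamma=b_\infty\ \text{ for }\gamma\ge T\max_i|\widetilde q_{ii}|.
\end{equation}
If $X_T\ge K$, then $X_t\ge K\bar R_t/\bar R_T$ by the martingale property. Since $X_t$ is $\bar\F_t$-measurable and $\bar Q$ is irreducible, this gives $X_t\ge b_0(t)$. So \emph{$\bar V(0)$ is the value of the averaged problem with the terminal floor alone.}

\begin{lem}\label{ld}
Let $\eta>0$. The following bounds hold for all $i$ and all small $\e$.
\begin{itemize}
\item[(a)] If $\gamma<\infty$, there is $\gamma'>\gamma$ with $P_i(Y_\tau\ge\psi_\gamma(\tau)+\eta)\le e^{-\gamma'/\e}$ for all $\tau\le T$.
\item[(b)] If $\gamma\in(0,\infty]$ and $\tau\in(0,T]$, there is $\gamma'<\gamma$ with $P_i(Y_\tau\ge\psi_\gamma(\tau)-\eta)\ge e^{-\gamma'/\e}$. If $\gamma=0$, this probability is bounded away from zero.
\end{itemize}
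\end{lem}

\para{Proof.} (a) Let $\lambda_1>\lambda(\beta)$. The vector $f=(\lambda_1-\widetilde Q+\beta\diag r)^{-1}\mathbf 1$ is positive, and $(\e Q^\e-\beta\diag r)f\le\lambda_1f$ for small $\e$. The Feynman--Kac formula gives $E_ie^{\beta Y_\tau/\e}\le Ce^{\lambda_1\tau/\e}$. By compactness, finitely many $\beta$ suffice to come within $\eta/2$ of the infimum in \eqref{psi} for all $\tau\le T$. For the appropriate one, Chebyshev's inequality bounds the probability by
\[
C\exp\{-[\gamma+\beta\eta/2-T(\lambda_1-\lambda(\beta))]/\e\}.
\]
Now take $\lambda_1$ close to $\lambda(\beta)$.

(b) The case $\gamma=0$ follows from \eqref{weak} and the irreducibility of $\bar Q$. For $\gamma>0$, we first show that, for $\beta>0$, $y\in\partial\lambda(\beta)$ and $\nu>0$,
\begin{equation}\label{low}
\liminf_{\e\to0}\e\log P_i(|Y_\tau-\tau y|<\nu)\ge-\tau(\beta y-\lambda(\beta)).
\end{equation}
Fix a class $\mathcal C$, and let $f>0$ be the right Perron vector of its block. Subtracting $\lambda_{\mathcal C}(\beta)$ from the block and conjugating by $\diag f$ gives an irreducible generator. Under it, $-r$ has stationary mean $\lambda'_{\mathcal C}(\beta)$. Speed this chain up by $1/\e$. On paths that stay in $\mathcal C$ up to time $s$, the law of the $\widetilde Q/\e$-chain has density
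\[
\frac{f(\al(0))}{f(\al(s))}\exp\{(s\lambda_{\mathcal C}(\beta)-\beta Y_s)/\e\}
\]
with respect to it. The $Q^\e$-chain follows the $\widetilde Q/\e$-chain unless an independent Poisson clock of rate $\max_i|\widehat q_{ii}|$ rings. The ergodic theorem therefore gives \eqref{low} for $i\in\mathcal C$, with $s,\lambda_{\mathcal C},\lambda_{\mathcal C}'(\beta)$ in place of $\tau,\lambda,y$.

Each $y\in\partial\lambda(\beta)$ is a convex combination of the slopes of at most two classes with $\lambda_{\mathcal C}(\beta)=\lambda(\beta)$. Divide $[0,\tau]$ between them in the same proportions. By (A2), $P_i(\al^\e(\e)=j)\ge\e^m/C$ for all $i,j$, so entering these classes has no exponential cost. This proves \eqref{low}.

By concavity in $\gamma$ and \eqref{bprop}, there is $\gamma_1\in(0,\gamma)$ with $\psi_{\gamma_1}(\tau)>\psi_\gamma(\tau)-\eta$. Suppose the infimum defining $\psi_{\gamma_1}(\tau)$ is attained at $\beta$. Then $y=\psi_{\gamma_1}(\tau)/\tau$ lies in $\partial\lambda(\beta)$, and $\tau(\beta y-\lambda(\beta))=\gamma_1$. Suppose it is not attained. The right derivative of the quotient in \eqref{psi} has the sign of the nondecreasing function $\tau(\beta\lambda'_+-\lambda)-\gamma_1$, which must then be negative for all $\beta$. In that case take $\beta$ large and $y=\lambda'_+(\beta)$, so that $\tau y\ge\tau\lambda(\beta)/\beta\ge\psi_{\gamma_1}(\tau)-\gamma_1/\beta$. In both cases \eqref{low} gives (b) with any $\gamma'\in(\gamma_1,\gamma)$. \qed

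\medskip
The next two lemmas explain the halving of the exponent. Roughly, an expected shortfall $s$ can be confined to an event of probability $\delta$ at a cost of $s^2/\delta$ in second moment, and not more cheaply.

\begin{lem}\label{short}
For any admissible control, $t\le T$ and $y\in\mathbb R$,
\[
E\Big[\frac{Z_t}{R_t}(y-x(t))^+\Big]\,\min_iP_i(Ke^{Y_{T-t}}\ge y)\le E\Big[\frac{Z_T}{R_T}(K-x(T))^+\Big].
\]
If $P(x(T)<K)\le\delta$ and $0<\nu<1/2$, the right side is at most $C_\nu\|(K-x(T))^+\|_2\,\delta^{1/2-\nu}$. If also $x(T)\ge0$, it is at most $C_\nu\delta^{1-\nu}$.
\end{lem}

\para{Proof.} Condition on $\G_t$ and use Jensen's inequality. The right side is at least $E[Z_tR_t^{-1}(KR_t/R_T-x(t))^+]$. Restrict to $\{KR_t/R_T\ge y\}$ and use the Markov property at $t$. The last two bounds follow from H\"older's inequality. \qed

\begin{lem}\label{rescue}
Let $t<T$ and $\delta>0$, and let $G\ge0$ be bounded and $\F_t$-measurable. There is an admissible portfolio with zero initial wealth and terminal wealth $\Phi R_T/R_t$, where
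\[
\Phi\le G,\qquad P(\Phi<G)\le\delta,\qquad E\Phi^2\le EG^2+2(EG)^2/\delta .
\]
\end{lem}

\para{Proof.} We may assume $M:=2EG/\delta>0$. Stop $n(N_s-N_t)$, $s\ge t$, when it first lies outside $(-M,G)$, or at $T$ at the latest. Call the stopped value $\Phi$. It is attainable by \eqref{phi}. Since $N$ is a submartingale, $E\Phi^-\le E\Phi^+\le EG$. Thus $P(\Phi=-M)\le\delta/2$ and $E\Phi^2\le EG^2+M\,EG$. As $\rho>0$, we can take $n$ so large that $P(-M<\Phi<G)\le\delta/2$. \qed

\section{Near-Optimal Controls}
\subsection{The Limit Problem}

\begin{thm}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. Let $\delta_\e\to0$ and $\e\log(1/\delta_\e)\to c\in[0,\infty]$, where $\delta_\e=0$ is allowed. Then
\begin{align*}
V^\e(\delta_\e)&\to\bar V(c/2)&&\text{if }x_0\ne b_{c/2}(0),\\
V^\e_+(\delta_\e)&\to\bar V(c)&&\text{if }x_0\ne b_c(0).
\end{align*}
The value $\bar V(\gamma)$ is finite if $x_0>b_\gamma(0)$ and infinite if $x_0<b_\gamma(0)$.
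\end{thm}

\para{Proof.} Let $\gamma=c/2$ for the first problem and $\gamma=c$ for the second. Write $b=b_\gamma$.

\emph{Step 1: lower bound.} Take feasible controls, along a sequence $\e\to0$, whose variances tend to a finite number $v$. The martingale property gives $Ex(t)^2\le CEx(T)^2\le C$. Let $\mathcal T$ be a countable dense subset of $[0,T]$ containing $0$ and $T$. Along a subsequence, $(x(t))_{t\in\mathcal T}$ converges in law to some $(\zeta_t)_{t\in\mathcal T}$, jointly with $(\bar\al^\e(t))_{t\in\mathcal T}$, $R$, $\Gamma$ and $N$.

Clearly $\zeta_T\ge K$. For $t<T$ and $y<b(t)$, Lemma \ref{ld}(b) and Lemma \ref{short} with small $\nu$ give $E[Z_tR_t^{-1}(y-x(t))^+]\to0$. Hence $\zeta_t\ge b(t)$ for all $t\in\mathcal T$.

Define
\[
X_T=E[\zeta_T\mid\bar\G_T],\qquad X_t=\bar R_t\bar Z_t^{-1}E[\bar Z_TX_T/\bar R_T\mid\bar\G_t].
\]
The filtration $(\bar\G_t)$ is a Brownian filtration enlarged at time $0$ by an independent variable. So $X$ is the continuous solution of the linear backward equation \eqref{lim} in that filtration, with a square-integrable $\phi$. Test the martingale identity for $Zx/R$ between $t$ and $T$ against bounded continuous functions of $N_{\cdot\wedge t}$ and of finitely many $\bar\al^\e(s)$, $s\in\mathcal T$. By uniform integrability we may pass to the limit, which gives $X_t=E[\zeta_t\mid\bar\G_t]$ for $t\in\mathcal T$. Thus $X_0=x_0$, $X\ge b$, $EX_T=z$ and $\Var X_T\le v$.

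We must check that $X$ does not anticipate the chain. Let $F_1$ be a bounded continuous function of $(\bar\al^\e,N)$ at finitely many times in $\mathcal T\cap[0,t]$. Let $F_2$ be a function of $\bar\al^\e$ at finitely many later times in $\mathcal T$. Then $E[x(t)F_1F_2]=E[x(t)F_1g^\e(\al^\e(t))]$, where $g^\e(i)=E[F_2\mid\al^\e(t)=i]$. By Lemma \ref{agg}, $g^\e$ converges on each $\M_k$ to the corresponding conditional expectation for $\bar\al$, and $P(\al^\e(t)\in\M_*)\to0$. In the limit,
\[
E[\zeta_tF_1F_2]=E\big[\zeta_tF_1E[F_2\mid\bar\F_t]\big]=E\big[E[\zeta_t\mid\bar\F_t]F_1F_2\big].
\]
So $X_t=E[\zeta_t\mid\bar\F_t]$, and $X$ is $(\bar\F_t)$-adapted. Since $d\langle X,\bar N\rangle=\phi\bar\rho\,dt$, we can take $\phi$ progressive for $(\bar\F_t)$. Hence $\bar V(\gamma)\le v$.

If $x_0<b(0)$, the limit problem is infeasible and the proof is complete. From now on let $x_0>b(0)$.

\emph{Step 2: feasibility and reduction.} Take $\phi=n(X-b)$ with $n\in\mathbb R$. Then
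\[
d(X-b)=(X-b)(\bar r\,dt+n\,d\bar N)+(\bar rb-\dot b)\,dt .
\]
By \eqref{bprop}, $X>b$. The mean $EX_T$ is continuous in $n$, with limits $K$ at $-\infty$ and $\infty$ at $+\infty$. So the minimal second moment $J(z')$ in the limit problem with mean $z'$ is finite on $(K,\infty)$. It is convex, hence continuous there.

It suffices to prove the following for every $z'>K$ and $\nu>0$. For small $\e$ there is a control with
\begin{equation}\label{goal}
|Ex(T)-z'|\le\nu,\qquad Ex(T)^2\le J(z')+\nu,\qquad P(x(T)<K)\le\delta_\e/2,
\end{equation}
and with $x\ge0$ in the second problem. Indeed, take such controls for $z'$ slightly below and slightly above $z$. A convex combination of the two has mean $z$ and accident probability at most $\delta_\e$, and its second moment is at most the larger of theirs.

\emph{Step 3: construction.} Take a nearly optimal limit control with mean $z'$. The control $\phi=0$ has wealth at least $x_0b(t)/b(0)$. After mixing in a small amount of it, we may assume $X\ge e^{3\eta}b$ for some $\eta>0$.

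Approximate $\phi$ in $L^2$ by step processes $\phi^n$ whose values are bounded continuous functions of finitely many past values of $(\bar\al,\bar N)$. Their states satisfy $E\sup_t|X^n_t-X_t|^2\to0$. Use the same functions of $(\bar\al^\e,N)$ in \eqref{phi}, and call the state $x^{\e,n}$. By \eqref{weak} and integration by parts, $x^{\e,n}\Rightarrow X^n$ in $C[0,T]$. For fixed $n$ the fourth moments are bounded.

Let $T_b$ be the first time at which $x^{\e,n}\le e^{2\eta}b$. Move all wealth to the bank at $T_b$, and call the resulting state $\tilde x$. It is positive, and $\tilde x(T)\le C$ on $\{T_b\le T\}$. The portmanteau theorem gives
\[
\limsup_{\e\to0}E[1+x^{\e,n}(T)^2;\,T_b\le T]\le E\big[1+(X^n_T)^2;\ \min_tX^n_t/b(t)\le e^{2\eta}\big],
\]
and the right side tends to $0$ as $n\to\infty$. So the choices can be made such that $\tilde x$ meets the first two conditions of \eqref{goal}, with $\nu/2$, for small $\e$.

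If $\gamma=\infty$, then $\tilde x(T)\ge K$ surely. If $\gamma<\infty$, the strong Markov property at $T_b$ and Lemma \ref{ld}(a) give
\[
P(\tilde x(T)<e^\eta K)\le e^{-\gamma'/\e}\quad\text{for some }\gamma'>\gamma .
\]
This proves \eqref{goal} for the second problem.

For the first problem with $c<\infty$, note that $\tilde x(T)\ge K$ on $\{T_b>T-\e\}$ when $\e$ is small. Put
\[
G=(Ke^{\|r\|\e}-\tilde x(T-\e))^+I_{\{T_b\le T-\e\}} .
\]
Then $G\le C$, and $G>0$ implies $\tilde x(T)<e^\eta K$. Add the portfolio of Lemma \ref{rescue} with $t=T-\e$ and tolerance $\delta_\e/2$. No accident occurs on $\{\Phi=G\}$. Since $2\gamma'>c$,
\[
E\Phi^2\le Ce^{-\gamma'/\e}+Ce^{-2\gamma'/\e}/\delta_\e\to0 .
\]
This proves \eqref{goal}. \qed

\begin{rem}{\rm
Transient states can create the whole gap between $b_\gamma$ and $b_0$. Let $l=1$ and $r\equiv\bar r$ on $\M_1$. Let there be one transient state, with interest rate $r_*<\bar r$ and exit rate $q_*$ under $\widetilde Q$. Then $\lambda(\beta)=\max(-\beta\bar r,-q_*-\beta r_*)$, and
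\[
\psi_\gamma(\tau)=-\bar r\tau+(\bar r-r_*)\min(\tau,\gamma/q_*).
\]
Neither $r_*$ nor $q_*$ appears in \eqref{lim}, yet they determine the capital needed for a bounded variance.}
\end{rem}

\subsection{The Sharp Price for One Recurrent Class}
We now add the following condition. Transient states are still allowed.
\begin{itemize}
\item[(A3)] $l=1$, the rate $r$ is not constant on $\M_1$, and $K<x_0e^{\bar rT}<z$.
\end{itemize}
Put $\varsigma^2=\lambda''(0)$. This is the asymptotic variance of $r$ under the $\widetilde Q$-chain. It equals $\sum_{i,j\in\M_1}\mu^1_i\widetilde q_{ij}(g(j)-g(i))^2$, where $\widetilde Qg=\bar r-r$, so it is positive.

Choose $\kappa,s_0>0$ so that the lognormal variable $\bar S=s_0\bar Z_T$ and $\bar\xi_0=(1-\bar S)^+$ satisfy
\begin{equation}\label{cal}
\kappa E\bar\xi_0=z-K,\qquad \kappa E[\bar Z_T\bar\xi_0]=x_0e^{\bar rT}-K .
\end{equation}
This is possible because $E[\bar Z_T\bar\xi_0]/E\bar\xi_0$ is continuous in $s_0$, tends to $1$ as $s_0\to0$, and is at most $1/s_0$. As in \cite{BJPZ}, $K+\kappa\bar\xi_0$ is the unique optimal terminal state for $\bar V(0)$; see also Lemma \ref{ident}. Set $D(v)=E(\bar S-e^v)^+$ and
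\[
A=\frac{2\kappa K\varsigma}{\sqrt{\bar\rho}}\int_0^\infty D(v)\,dv
=\frac{2\kappa K\varsigma}{\sqrt{\bar\rho}}\,E[\bar S\log\bar S-\bar S+1;\ \bar S>1]>0 .
\]

\begin{thm}\label{sharp}
Assume {\rm(A1)--(A3)}. Suppose that $\delta_\e\le\e^p$ for some $p>1/2$, and that $\e\log(1/\delta_\e)\to0$. Put $\omega=(\e\log(\sqrt\e/\delta_\e))^{1/2}$. Then
\[
V^\e(\delta_\e)-\bar V(0)=(A+o(1))\frac{\omega}{\sqrt{\log(1/\omega^2)}} .
\]
In particular, $V^\e(\e^p)-\bar V(0)\sim A\sqrt{(p-1/2)\e}$.
\end{thm}

We prepare the proof. Replacing $x(t)$ by $e^{\bar r(T-t)}x(t)$, we may assume $\bar r=0$. Write $\delta=\delta_\e$ and
\[
L=\log(\sqrt\e/\delta),\qquad q=\sqrt{\log(1/\omega^2)},\qquad h=\e^{2/5}.
\]
Then $\omega^2=\e L\to0$ and $q\to\infty$. For small $\e$ the hypotheses give
\[
q^2+\log(1/\delta)\le CL,\qquad \e\le\omega^2,\qquad\delta\le\omega^{2p},\qquad h\le\omega^{4/5}.
\]
Call a quantity \emph{negligible} if it is $o(\omega/q)$. For fixed $\nu,k>0$, both $q^k\omega^{1+\nu}$ and $q^k\omega e^{-\nu L}$ are negligible.

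Since $0$ is a simple eigenvalue of $\widetilde Q$, the matrix $\widetilde Q+\e\widehat Q-\beta\diag r$ has an eigenvalue and an eigenvector that are analytic near $(\e,\beta)=(0,0)$. They equal $0$ and $\mathbf 1$ when $\beta=0$. So they are $\lambda(\beta)+O(\e|\beta|)$ and $\mathbf 1+O(|\beta|)$. Hence, for small $\e$ and $|\beta|$, uniformly in $i$ and $\tau\le T$,
\begin{equation}\label{mgf}
\log E_ie^{\beta Y_\tau/\e}=\frac\tau\e\Big(\frac{\varsigma^2\beta^2}2+O(|\beta|^3)\Big)+O(|\beta|).
\end{equation}
Taking $\beta=\pm\e$ and $\beta=\pm\sqrt{\e/\tau}$, we get
\begin{equation}\label{mom}
E_ie^{\pm Y_\tau}=1+O(\e),\qquad E_iY_\tau=O(\e),\qquad \|Y_\tau\|_k\le C_k\sqrt{\e\tau}.
\end{equation}
The last bound is trivial when $\tau\le C\e$. The same argument gives \eqref{mom} for $\Gamma_\tau-\bar\rho\tau$. By a union bound on a grid of mesh $\e$, the event
\[
\mathcal E=\Big\{\sup_{t\le T}\big(|Y_t|+|\Gamma_t-\bar\rho t|\big)\le h\Big\}\in\G_0
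\]
has $P(\mathcal E^c)=O(\e^k)$ for every $k$. Finally, put
\begin{gather*}
S_t=s_0Z_t/R_t,\qquad \xi_0=(1-S_T)^+,\qquad \xi=(x(T)-K)/\kappa,\\
\mathcal J(\xi)=E(\xi-\xi_0)^2+2E[(S_T-1)^+\xi].
\end{gather*}

\begin{lem}\label{ident}
Uniformly over admissible controls with $Ex(T)=z$,
\[
\Var x(T)=\bar V(0)+\kappa^2\mathcal J(\xi)+O(\e).
\]
\end{lem}

\para{Proof.} For $k=1,2$, $E[\xi_0^k\mid\G_0]$ is a smooth function of $(Y_T,\Gamma_T)$. Taylor's formula and \eqref{mom} give $E\xi_0^k=E\bar\xi_0^k+O(\e)$. By \eqref{cal} and the martingale property, $E\xi=E\bar\xi_0$ and $E[S_T\xi]=E[\bar S\bar\xi_0]+O(\e)$. Therefore
\[
\mathcal J(\xi)=E\xi^2-2E[(1-S_T)\xi]+E\xi_0^2=\Var\xi-\Var\bar\xi_0+O(\e).
\]
In the limit system the same identity holds without error, and $\mathcal J\ge0$ when $\xi\ge0$. That market is complete, so $\bar\xi_0$ is attainable. Hence $\bar V(0)=\kappa^2\Var\bar\xi_0$. \qed

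\para{Proof of Theorem \ref{sharp}.} Fix $\theta>1$.

\emph{Step 1: a reserve is necessary.} For the lower bound it suffices to consider feasible controls with $\mathcal J(\xi)\le\omega$. The integrand of $\mathcal J$ is nonnegative on $\{\xi\ge0\}$, and it is at least $\xi^2/2-2S_T^2$ on $\{\xi<0\}$. Since $P(\xi<0)\le\omega^{2p}$, we get $E(\xi^-)^2\le3\omega$.

Fix $0=v_0<v_1<\dots<v_n$. For $j\ge1$ put
\[
\tau_j=\frac{v_j^2}{\bar\rho q^2},\qquad t_j=T-\tau_j,\qquad g_j=\frac{K\varsigma\omega\sqrt{\tau_j}}\theta=\frac{K\varsigma v_j}{\theta\sqrt{\bar\rho}}\,\frac\omega q .
\]
Apply \eqref{mgf} with $\beta=s\omega/(\varsigma\sqrt{\tau_j})\to0$, for fixed $s\in\mathbb R$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Y_{\tau_j}/(\varsigma\omega\sqrt{\tau_j})$ obeys a large deviation principle with speed $L$ and rate $y^2/2$. Hence
\[
\min_iP_i(Ke^{Y_{\tau_j}}\ge K+g_j)\ge e^{-L/(2\theta^2)-o(L)} .
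\]
Lemma \ref{short}, with $\delta\le\omega e^{-L}$ and $\delta^{-\nu}\le e^{C\nu L}$, now gives
\[
E[S_{t_j}(K+g_j-x(t_j))^+]\le C_\nu\,\omega\exp\{-\tfrac12(1-\theta^{-2})L+C\nu L+o(L)\}.
\]
This is negligible for small $\nu$. By \eqref{mom}, $\kappa E[S_T\xi\mid\F_{t_j}]=S_{t_j}(x(t_j)-K+O(\e))$. So for every $\F_{t_j}$-measurable $a$ with values in $[0,1]$,
\begin{equation}\label{res}
\kappa E[aS_T\xi]\ge g_jE[aS_{t_j}]-o(\omega/q).
\end{equation}

\emph{Step 2: the cost of the reserve.} Put $\Lambda_{n+1}=0$ and
\[
\Lambda_j=\max_{j\le k\le n}(1-e^{\theta v_k}/S_{t_k})^+,\qquad F=(S_T-1)^+-S_T\Lambda_1 .
\]
Then $\Lambda_j-\Lambda_{j+1}$ is $\F_{t_j}$-measurable with values in $[0,1]$, $|F|\le S_T$, and
\begin{equation}\label{split}
\mathcal J(\xi)=E[(\xi-\xi_0)^2+2F\xi]+2\sum_{j=1}^nE[(\Lambda_j-\Lambda_{j+1})S_T\xi].
\end{equation}
We have $F\ge0$ unless $\log(S_T/S_{t_j})<-\theta v_j$ for some $j$. Given $\G_0$, and on $\mathcal E$, this logarithm is Gaussian with mean $o(1)$ and variance $(1+o(1))v_j^2/q^2$. So $P(F<0)\le\omega^{\theta^2-o(1)}$.

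The first integrand in \eqref{split} is nonnegative outside $\{F<0\}\cup\{\xi<0\}$, and it is at least $-S_T^2-2S_T$ everywhere. By H\"older's inequality, its negative part has negligible mean. Also $E[\Lambda_kS_{t_j}]\to D(\theta v_k)$ for $k\le n$, by \eqref{weak} and $t_j\to T$. Apply \eqref{res} and sum by parts to obtain
\[
\liminf_{\e\to0}\frac q\omega\,\kappa^2\mathcal J(\xi)\ge\frac{2\kappa K\varsigma}{\theta\sqrt{\bar\rho}}\sum_{j=1}^n(v_j-v_{j-1})D(\theta v_j).
\]
Refine and extend the partition, and let $\theta\downarrow1$. The right side tends to $A$. By Lemma \ref{ident}, this proves the lower bound.

For the upper bound we add up a reserve, options bought with its surplus, and a portfolio that approximates $\kappa\xi_0$.

\emph{Step 3: the reserve.} From now on let
\[
n=\lceil q^{3/2}\rceil,\qquad \tau_j=T(j/n)^2,\qquad t_j=T-\tau_j,\qquad\eta=\theta\varsigma\omega\sqrt T/n .
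\]
Then $q=o(n)$, $n=o(L)$ and $h=o(\tau_1)$. Deposit $Ke^{n\eta}$ in the bank at time $t_n=0$. At each $t_j$, $1\le j<n$, withdraw the excess $\Delta_j\ge0$ of the balance over $Ke^{j\eta}$. For $t\ge t_1$ the balance is
\[
x^{\rm r}(t)=K\min_{1\le j\le n}e^{j\eta}R_t/R_{t_j}.
\]
By \eqref{mom}, $\|(x^{\rm r}(T)-K)^+\|_2\le C\omega/n$ and $E[((x^{\rm r}(T)-K)^-)^2]\le Cn^2\e$. Both bounds are negligible. Next, $\Delta_j\le Ke^{j\eta}(e^\eta R_{t_j}/R_{t_{j+1}}-1)^+$ and $\|Y_{t_j}-Y_{t_{j+1}}\|_2\le C\sqrt{\e/n}=o(\eta)$. Hence there are $\G_0$-measurable $\chi_j\ge0$ with
\begin{equation}\label{delta}
\Delta_jR_T/R_{t_j}\le K\eta(1+\chi_j),\qquad\max_j\|\chi_j\|_2\to0 .
\end{equation}

Put $G=(Ke^{\|r\|\e}-x^{\rm r}(T-\e))^+$. Then
\[
G\le C\sum_{j=1}^n(Y_T-Y_{t_j}+2\|r\|\e-j\eta)^+,
\]
so $EG^2\le Cn^2\e$. In the $j$th term use $y^+\le(\e/\beta)e^{\beta y/\e}$ with $\beta=\theta\omega/(\varsigma\sqrt{\tau_j})$. Here $\beta\le Cn\omega\to0$ and $\e/\beta\le C\sqrt\e$. By \eqref{mgf},
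\[
EG\le Cn\sqrt\e\,e^{-(\theta^2/2-o(1))L}\le Cn\sqrt\e\,e^{-\theta L/2}.
\]
Add the portfolio of Lemma \ref{rescue} with $t=T-\e$. The reserve then ends with
\[
H=x^{\rm r}(T)+\Phi R_T/R_{T-\e},\qquad P(H<K)\le\delta .
\]
We have $(EG)^2/\delta\le Cn^2\sqrt\e\,e^{-(\theta-1)L}$. Since $G$ is $\G_0$-measurable, $E[S_T\Phi^+]\le C\,EG$. So $E(H-K)^2$ and $E[S_T(H-K)^+]$ are negligible.

\emph{Step 4: investing the surplus.} We use the following construction from \cite{Bick}. Let $f$ be bounded and piecewise continuous, let $\Sigma>0$, and put $\hat f(s,y)=Ef(y+W_{\Sigma-s})$. Start at a fixed time $t_*$ and stop $\hat f(\Gamma_t-\Gamma_{t_*},N_t-N_{t_*})$ when $\Gamma_t-\Gamma_{t_*}=\Sigma$. By the heat equation, this bounded process is a constant plus a stochastic integral with respect to $N$. It\^o's formula for its square shows that the integrand is square integrable. It is therefore the discounted wealth of an admissible portfolio, which we call a \emph{timer claim} with budget $\Sigma$. If the budget is not used up by $T$, the claim is sold at its current value.

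Let $\Psi$ be the standard normal tail function. At $t_j$, invest $\Delta_j$ in the timer claim with budget $\Sigma_j=\bar\rho\tau_j/\theta$ and
\[
f(y)=I_{\{y>q\sqrt{\Sigma_j}/\theta\}}/\Psi(q/\theta),
\]
whose price is $1$. Let $T_j$ be its expiry time and $\Theta_j$ its discounted value at $T$. The total proceeds are $\Pi=\sum_j\Delta_j\Theta_jR_T/R_{t_j}\ge0$.

We have $0\le\Theta_j\le\omega^{-1/\theta^2-o(1)}$ and $E[Z_T\Theta_j\mid\G_0]=1$. For $k>1$ close to $1$, H\"older's inequality gives
\[
E[\Theta_j^2\mid\G_0]\le C_kE[Z_T\Theta_j^{2k}\mid\G_0]^{1/k}\le\omega^{-1/\theta}.
\]
By \eqref{delta}, $E\Pi^2\le C\omega^{2-1/\theta}$, which is negligible.

On $\mathcal E$ we have $T_j\le T$. Write $S_T=S'Z'$ with $Z'=Z_{T_j}/Z_{t_j}$. Given $\G_0$, the factor $S'$ is independent of $(Z',\Theta_j)$, and both $Z'$ and $Z'\Theta_j$ have mean $1$. Let $v=q\sqrt{\bar\rho T}/(\theta^2n)$. For small $\e$, on $\{\Theta_j>0\}$,
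\[
-\log Z'\ge q\sqrt{\Sigma_j}/\theta-\Sigma_j/2\ge jv .
\]
Thus $(S_T-1)^+\Theta_j\le(S'-e^{jv})^+Z'\Theta_j$. Independence and Jensen's inequality give, on $\mathcal E$,
\[
E[(S_T-1)^+\Theta_j\mid\G_0]\le E[(S'-e^{jv})^+\mid\G_0]\le E[(S_T-e^{jv})^+\mid\G_0].
\]
Sum over $j$ using \eqref{delta}, and bound the sum by an integral. The inequality $(S_T-e^y)^+\le S_T^2e^{-y}$ controls the terms with $\chi_j$ and justifies the passage to the limit. The contribution of $\mathcal E^c$ is negligible. We obtain
\begin{equation}\label{tick}
2\kappa E[(S_T-1)^+\Pi]\le\frac{2\kappa K\eta}v\Big(\int_0^\infty D(y)\,dy+o(1)\Big)=(\theta^3A+o(1))\frac\omega q .
\end{equation}

\emph{Step 5: the main payoff.} Let $\Sigma=\bar\rho T-h$, and let $T_0$ be the time at which $\Gamma$ reaches $\Sigma$. Put $U_t=s_0Z_te^{\Sigma-\Gamma_t}$, so that $dU=-U\,dN$. For $k=0,1$, buy at time $0$ the timer claim paying $U_{T_0}^k(1-U_{T_0})^+$. Its price is $E[\bar S^{k+1}\bar\xi_0]/s_0+O(h)$. If $U_{T_0}<1$, continue after $T_0$ with discounted wealth $U_{T_0}^k(1-U_t)$ until $U$ hits $1$. Call the terminal wealth $\xi^{(k)}$. Then $0\le\xi^{(1)}\le\xi^{(0)}\le R_T$.

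On $\mathcal E$ we have $0\le\Gamma_T-\Sigma\le2h$ and $|\log(U_T/S_T)|\le3h$. There $\xi^{(0)}\le R_T(1-U_T)^+$, so $(S_T-1)^+\xi^{(0)}\le Ch^2$. The first of these two inequalities is an equality unless $U$ takes the value $1$ in $[T_0,T]$. With $O_h=\sup_{T_0\le t\le T}|\log(U_t/U_{T_0})|$, this gives
\[
|\xi^{(0)}-\xi_0|\le Ch+CO_hI_{\{|\log U_{T_0}|\le O_h\}}\quad\text{on }\mathcal E .
\]
Given $\G_0$, the variable $\log U_{T_0}$ has a bounded density and is independent of $O_h$, whose third moment is $O(h^{3/2})$ on $\mathcal E$. Hence $E(\xi^{(0)}-\xi_0)^2=O(h^{3/2})$ and $E[(S_T-1)^+\xi^{(0)}]=O(h^2)$. Both are negligible. Also $E\xi^{(k)}\to E[\bar S^k\bar\xi_0]$.

\emph{Step 6: the constraints.} Consider the self-financing portfolio with terminal wealth
\[
x(T)=H+\Pi+\kappa\big[(1+\pi_0)\xi^{(0)}+\pi_1\xi^{(1)}\big].
\]
For $\pi=0$, its initial cost is $x_0+O(h+\omega)$, and $E(\xi-\xi_0)^2$ is negligible. So the errors in the initial cost and in the mean have negligible squares. The pair (mean, cost) is affine in $\pi$, and its matrix tends to
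\[
\kappa\begin{pmatrix}E\bar\xi_0&E[\bar S\bar\xi_0]\\ E[\bar S\bar\xi_0]/s_0&E[\bar S^2\bar\xi_0]/s_0\end{pmatrix}.
\]
This is invertible by the strict Cauchy--Schwarz inequality. Hence some $\pi$, with $|\pi|^2$ negligible, gives mean exactly $z$ and cost exactly $x_0$. The bracket is nonnegative for small $\e$, so $P(x(T)<K)\le\delta$. By Steps 3--5 and \eqref{tick},
\[
\kappa^2\mathcal J(\xi)\le(\theta^3A+o(1))\,\omega/q .
\]
Apply Lemma \ref{ident} and let $\theta\downarrow1$. \qed

\begin{cor}
Assume {\rm(A1)--(A3)}. As $\gamma\downarrow0$,
\[
\bar V(\gamma)-\bar V(0)\sim A\sqrt{2\gamma/\log(1/\gamma)} .
\]
Consequently, $\liminf_{\e\to0}V^\e(\delta_\e)>\bar V(0)$ whenever $\liminf_{\e\to0}\e\log(1/\delta_\e)>0$.
\end{cor}

\para{Proof.} Let $\gamma_k\downarrow0$. Then $b_{\gamma_k}(0)\downarrow Ke^{-\bar rT}<x_0$. By Theorem \ref{main}, for large $k$ we can choose $\e_k\downarrow0$ with
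\[
\e_k\log(1/\e_k)\le\gamma_k^2,\qquad |V^{\e_k}(e^{-2\gamma_k/\e_k})-\bar V(\gamma_k)|\le\gamma_k .
\]
Theorem \ref{sharp} applies along this sequence, with $\omega^2\sim2\gamma_k$. This proves the first claim. The second follows from Theorem \ref{main} with a small $c>0$, since $V^\e$ is nonincreasing in $\delta$. \qed

\section{Further Remarks}
Aggregation remains useful under a safety constraint. The limit problem still has only $l$ regimes, and the one new input is the scalar function $\lambda$. Under (A3), the exponent $1/2$ in Theorem \ref{sharp} is a true threshold. Indeed, monotonicity in $\delta$ gives $V^\e(\delta_\e)\le\bar V(0)+o(\sqrt\e)$ whenever $\delta_\e\ge\sqrt\e$.

We have not treated the critical initial state $x_0=b_\gamma(0)$, time-dependent coefficients, or the sharp price with several recurrent classes. The gamble of Lemma \ref{rescue} and the options in Step 4 need large positions. The results therefore concern unrestricted controls, and the problem with a compact control set is left open.

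\end{document}
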